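# The first-order optimal error of a private plurality vote when one teacher is replaced

Claude

*Autonomous unpublished manuscript*

## Abstract

In PATE and in its encrypted version SPEED, $n$ teachers vote among $K$ classes and a noisy winner is released. Replacing a teacher lowers one count and raises another. The usual $\epsilon$-differentially private aggregators pay a factor two for this: with probability $1-p$, their output trails the winner by at most about $2\log(K/p)/\epsilon$ votes. We determine how far this can be improved. For $\epsilon\le1$, $p\le 1/2$ and $\epsilon n\ge\max\{K,8\log(K/p)\}$, the optimal worst-case error as $K\to\infty$ is

$$\frac{1+o(1)}{\epsilon}\;\min_{r\in\{1,2,\dots\}}\frac{\log K+r\log(1/p)}{1-2^{-r}}.$$

A more general formula covers every $n\ge 8\log(K/p)/\epsilon$. For fixed $p$, the factor two disappears.

We also find the limit of SPEED's own architecture. For $1/K\le p\le1/2$ and $\epsilon n\ge30K\log K$, the best argmax with i.i.d. noise has error $(1+o(1))(\sqrt{\log K}+\sqrt{\log(1/p)})^2/\epsilon$. It is attained by giving different scales to the two Gamma variables that each teacher draws, even if any fixed fraction of the teachers, less than one, reveal their noise.

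## 1 Introduction

**Application scenario.** Several institutions each hold a model trained on sensitive records. They want to label a public sample by a vote, and the list of possible labels is long: diagnostic codes, malware families, or the words of a vocabulary. The released label should have nearly as many votes as the winner, and should reveal little about any one institution.

**Setting and threat model.** We follow the SPEED protocol of Grivet Sébert, Pinot, Zuber, Gouy-Pailler and Sirdey [1]. Each teacher adds a difference of two Gamma variables to every coordinate of its one-hot vote. A server sums the encrypted vectors and computes their argmax. Two databases are adjacent if one teacher is replaced by another, and the observer may know the noise of some teachers.

The shares sum to Laplace noise of scale $1/\gamma$. When all of them are secret, the privacy cost of a query is $2\gamma$. The proof of Lemma 1 in [1] traces the factor two to the adjacency relation: the counts do not all move in the same direction. We ask whether this factor is necessary, both for an argmax of noisy counts and for an arbitrary aggregator. We consider one query and pure differential privacy with $\epsilon\le1$.

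**Our contribution.** Write $a=\log K$ and $b=\log(1/p)$, where $p\le1/2$ is the failure probability. The errors below are multiplied by $\epsilon$ and given to first order as $K\to\infty$. The standard value is $2(a+b)$.

1. We determine the optimal error over all mechanisms whenever $\epsilon n\ge8(a+b)$ (Theorem 1). If also $\epsilon n\ge K$, it is $\min_r(a+rb)/(1-2^{-r})$. For $p=K^{-\rho}$, the standard value is then optimal exactly when $\rho\ge1$. The optimal constant is piecewise linear in $\rho$, with breakpoints at $1,\frac14,\frac1{11},\frac1{26},\dots$
2. For $p\ge1/K$, rescaling SPEED's Gamma shares gives error $(\sqrt a+\sqrt b)^2$ (Theorem 2). The server still computes a sum and an argmax. It suffices that a known constant fraction of the teachers keep their noise secret.
3. For $p\ge1/K$ and $\epsilon n\ge30K\log K$, no i.i.d. noise does better (Theorem 3). In this range of $n$, every argmax with i.i.d. noise is therefore suboptimal by a constant factor when $0<\rho<1$.

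**Outline of the paper.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines two aggregation operators. Section 5 states the results, Section 6 compares the constants, and Section 7 lists open questions. The appendices contain the full proofs.

## 2 Related work

**Private selection.** Report noisy max [2], which PATE uses [3], the exponential mechanism [4] and permute-and-flip [5] all take an argmax after adding i.i.d. noise [6, 7]. Each has error $2(a+b)/\epsilon$ to first order. McKenna and Sheldon [5] prove optimality properties of permute-and-flip for general scores, which may all change at once. Our improvements use the fact that a vote changes only two counts and preserves their sum.

Under approximate privacy, Beimel, Nissim and Stemmer [8] exploit scores of which few can change. Chaudhuri, Hsu and Song [9] adapt to the number of nearly best candidates. Our second operator also adapts to such counts, but under pure privacy and at a vanishing share of the budget.

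**Private voting.** The closest work is that of Hillebrand, Manurangsi, Suppakitpaisarn and Vajanopath [10], who use the same adjacency. They ask what margin of victory guarantees that the true winner is released with probability $1-p$. For plurality and $p<0.2$, they place it between about $\log(0.4K/p)/(2\epsilon)$ and $2\log((K+1)/p)/\epsilon+1$. Error $\Delta$ in our sense gives such a margin of at most $\Delta/2+2$. Theorem 2 thus shows that their lower bound is asymptotically exact for fixed $p$. That bound is a packing argument in the style of Hardt and Talwar [11]. Ours also rests on group privacy, but chains it across several levels of one histogram.

**Distributed noise.** The Gamma decomposition of symmetric and asymmetric Laplace laws is classical [12]. Enlarging the shape of each share to withstand collusion is also known; Damgård et al. [13] do so for selection. Harrison and Manurangsi [14] optimise infinitely divisible noise for the squared error of a scalar query at large $\epsilon$.

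## 3 Preliminaries

A *histogram* is a vector $x\in\mathbb N^K$ with sum $n$. Two histograms are *adjacent* if one is obtained from the other by moving one vote.

**Definition 1.** A mechanism $\mathcal A$ with values in $[K]$ is *$\epsilon$-private* if $\mathbb P[\mathcal A(x)=k]\le e^\epsilon\,\mathbb P[\mathcal A(x')=k]$ for all adjacent $x,x'$ and all $k$.

Moving $g$ votes then changes any output probability by a factor at most $e^{\epsilon g}$. This is *group privacy*.

**Definition 2.** The mechanism is *$(\Delta,p)$-accurate* if, for every histogram $x$,
$$\mathbb P\big[x_{\mathcal A(x)}<\max_kx_k-\Delta\big]\le p.$$
We write $\Delta^*$ for the least $\Delta$ achieved by an $\epsilon$-private mechanism.

Throughout, $K\ge8$, $0<p\le1/2$, $0<\epsilon\le1$, and
$$a=\log K,\qquad b=\log(1/p),\qquad c=\log\min\{K,\epsilon n\},\qquad L=a+b.$$
Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

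In lower bounds we may take $\Delta$ to be an integer. Randomly permuting the teachers and the class names preserves privacy and accuracy. Hence nothing is lost by working with histograms, and we may assume that classes with equal counts are output with equal probabilities.

**Proposition 1 (packing; see [10, 11]).** *If an $\epsilon$-private mechanism is $(\Delta,p)$-accurate, with $\Delta$ an integer and $n\ge\Delta+2$, then $\epsilon(\Delta+2)\ge a-\log2$.*

*Proof.* Spread $n-\Delta-2$ votes as evenly as possible. Let $x^{(k)}$ give the remaining votes to class $k$, which then leads every other class by between $\Delta+1$ and $\Delta+3$. Group privacy gives $\mathbb P[\mathcal A(x^{(1)})=k]\ge\frac12e^{-\epsilon(\Delta+2)}$. Sum over $k$. ∎

## 4 Two aggregation operators

### 4.1 Skewed Gamma shares

Fix $0<\alpha\le\beta$, and a lower bound $\tau\in(0,1]$ on the fraction of teachers whose noise stays secret. To each coordinate of its vote, each teacher adds
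$$\frac{G}{\beta}-\frac{G'}{\alpha},$$
where all the variables $G,G'$ are independent and Gamma distributed with shape $1/(\tau n)$ and scale $1$. The server returns the argmax of the sum. SPEED's shares are the case $\alpha=\beta$ with shape $1/n$.

The two tails play different roles. An error can come from a large positive noise on any of $K-1$ losing classes, or from a large negative noise on the one winner. It therefore pays to make the upper tail lighter than the lower tail.

### 4.2 The ladder operator

This operator is a general function of the histogram, not an argmax of noisy counts. Fix an integer $r\ge1$ and set
$$m=\lceil\sqrt L\rceil,\quad W=2m\log m,\quad q=\frac p{33mr},\quad b'=\log\frac1q,\quad \epsilon'=\frac{\epsilon}{1+48r/m},$$
$$D=\max\Big\{\frac{c+rb'}{1-2^{-r}},\ a+(r+1)b'+m+1\Big\}.$$

Let $u=\epsilon'x$, $M=\max_ku_k$ and $\psi(z)=\min\{1,e^z\}$. The function
$$N(\theta)=m+\sum_k\psi(u_k-\theta)$$
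is a smoothed count of the classes above level $\theta$. The rungs of the ladder and their spacings are
$$\theta_i=M-(1-2^{-i})D,\qquad t_i=\theta_i-\theta_{i+1}=2^{-i-1}D.$$
For $0\le i<r$, put
$$f_{i,k}(\theta)=\min\big\{\psi(u_k-\theta),\,e^{(u_k-\theta_i+W)/2}\big\},\qquad Q_i(\theta)=N(\theta)+\frac{e^{-t_i}}qN(\theta-t_i).$$
Finally, let $H=D-b'$ and $v=\min\{1,\,e^{-(M-H)/m},\,e^{-(M-H-W)}\}$. The operator outputs $k$ with probability $w_k/Z$, where
$$w_k=\frac vK+\sum_{i=0}^{r-1}\int_{\mathbb R}e^{-|\theta-\theta_i|/m}\,\frac{f_{i,k}(\theta)}{Q_i(\theta)}\,d\theta,\qquad Z=\sum_kw_k.\tag{1}$$

Informally, rung $i$ proposes a nearly uniform class among those above $\theta_i$. The denominator suppresses this proposal if too many classes lie just below. The term $v/K$ handles histograms in which all counts are small.

## 5 Privacy and accuracy analysis

Define, with $r$ ranging over the positive integers,
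$$\Psi=\min_{r\ge1}\ \max\Big\{\frac{c+rb}{1-2^{-r}},\ a+(r+1)b\Big\}.$$
Note that $L\le\Psi\le2L$.

**Theorem 1.** *If $\epsilon n\ge8L$, then*
$$\Psi-O(\log^2L)\ \le\ \epsilon\Delta^*\ \le\ \Psi+O(\sqrt L\log L).$$
*The ladder operator attains the upper bound for a suitable $r$.*

*Sketch of proof.* For the lower bound, place groups of classes at depths $0,\Delta/2,3\Delta/4,\dots$ below the top. Moving a class down one rung and giving its votes to a top class makes the whole lower rung unacceptable. So no rung can receive much probability if the next one is large enough. The required sizes multiply until the classes or the votes run out.

For the upper bound, a pigeonhole argument finds a rung where this growth fails. That rung keeps $Z$ bounded below, and normalising by $Z$ then costs almost no privacy. See Appendices A and B.

**Corollary 1.** *If $\epsilon n\le\sqrt K$, then $\Psi=a+2b$. If $\epsilon n\ge K$, then*
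$$\Psi=\min_{r\ge1}\frac{a+rb}{1-2^{-r}}.$$

*Proof.* In the first case $2c\le a$, and $r=1$ is optimal. In the second, let $r$ attain the displayed minimum $\Phi$. Then $2^{-r}\Phi\ge b$: this is clear for $r=1$, and follows by comparison with $r-1$ otherwise. Hence $\Phi=a+rb+2^{-r}\Phi\ge a+(r+1)b$. ∎

**Robustness against colluding teachers.** The next theorem stays within SPEED's architecture.

**Theorem 2.** *Use the shares of Section 4.1, and suppose that a fixed set of at least $\tau n$ teachers draw them correctly and keep them secret. Then the noisy histogram, and hence its argmax, is $(\alpha+\beta)$-private given the noise of all other teachers.*

*Let $\xi=\tau^{-1}\log L$. If every teacher adds either its prescribed share or nothing, the argmax is $(\Delta,p)$-accurate with*
$$\Delta=\frac1{1-1/L}\Big(\frac{a+\xi}\beta+\frac{b+\xi}\alpha\Big).$$
*If $p\ge1/K$ and $\xi\le L$, a suitable choice with $\alpha+\beta=\epsilon$ gives $\epsilon\Delta\le(\sqrt a+\sqrt b)^2+O(\sqrt{\xi L})$.*

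*Sketch of proof.* Raising a count costs $\beta$ and lowering one costs $\alpha$. A replacement does exactly one of each. Accuracy follows from a Chernoff bound. See Appendix C.

For $p\ge1/K$, collusion thus has no first-order cost as long as $\tau\log K/\log\log K\to\infty$. The guarantee covers the whole noisy histogram, so it also survives comparison errors that are a randomised function of that histogram. Such errors are discussed in [1, Appendix A.3].

**Theorem 3.** *Let $p\ge1/K$ and $\epsilon n\ge30K\log K$. Consider the argmax of the counts after adding i.i.d. real noise, with any noise law and any rule for ties. The law may depend on $n,K,\epsilon,p$. If this mechanism is $\epsilon$-private and $(\Delta,p)$-accurate, then*
$$\epsilon\Delta\ge(\sqrt a+\sqrt b)^2-O(a^{4/5}).$$

*Sketch of proof.* The largest noisy count in a suitable group of tied classes acts as an almost deterministic threshold. Moving votes from a class below this threshold to a class above it tests both tails of the noise at once. Iterating this test shows that the two tails must share one privacy budget, even when they are irregular. See Appendix D.

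## 6 Numerical comparison

The table gives the limit of $\epsilon\Delta/\log K$ as $K\to\infty$, for $\epsilon n\ge30K\log K$. The entries are computed from the formulas above. We ran no experiments, and we claim no gain for the ten-class tasks of [1].

| Failure probability $p$ | Standard mechanisms | Best i.i.d. noise | Best mechanism |
|---|---|---|---|
| fixed | 2 | 1 | 1 |
| $K^{-1/11}$ | 2.18 | 1.69 | 1.45 |
| $K^{-1/4}$ | 2.5 | 2.25 | 2 |
| $K^{-1/2}$ | 3 | 2.91 | 2.67 |
| $K^{-1}$ | 4 | 4 | 4 |

For $p=K^{-\rho}$, the choices $r$ and $r+1$ in Corollary 1 tie at $\rho=1/(2^{r+1}-r-2)$. These are the breakpoints listed in the introduction.

The last two columns differ for every $0<\rho<1$. For $\rho>1/4$, take $r=2$: the inequality $\frac43(1+2\rho)<(1+\sqrt\rho)^2$ is equivalent to $(5\sqrt\rho-1)(\sqrt\rho-1)<0$. For $\rho\le1/4$, take $r=\lfloor\rho^{-1/2}\rfloor\ge2$. Then $1+r\rho\le1+\sqrt\rho$ and $(1-2^{-r})^{-1}<1+\sqrt\rho$.

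## 7 Conclusion and open questions

With many classes and a fixed failure probability, the factor two attached to teacher replacement can be removed by changing only the teachers' noise. With enough teachers and $p=K^{-\rho}$, $0<\rho<1$, reaching the optimum requires leaving the family of argmax mechanisms with i.i.d. noise.

Three questions remain open. Can additive noise that is correlated across classes attain $\Psi$? Can the ladder operator be evaluated cheaply under homomorphic encryption? What is the true second-order term in Theorem 1?

## Appendix A. Upper bound in Theorem 1

We use the notation of Section 4.2. We regard (1) as a function of a real vector $u\ge0$ with sum $\epsilon'n$. At most $e^c$ coordinates of such a vector exceed $1$, and $e^c\ge2$. Since $\psi(z)\le e^{z/2}$,
$$f_{i,k}(\theta)=\psi(u_k-\theta)\quad\text{whenever }\theta\ge\theta_i-W.\tag{2}$$

**Lemma 1.** *For every such $u$, we have $Z\ge1/11$.*

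*Proof.* If $M\le H$, then $Z\ge v=1$. Suppose that $M>H$, and fix $s\in[0,m]$. We claim that some $i<r$ satisfies
$$e^{-t_i}N(\theta_{i+1}-s)\le q\,N(\theta_i-s).\tag{3}$$

Put $B=\exp\big((1-2^{-r})D-rb'\big)$, so that $B\ge e^c\ge2$. If (3) fails for every $i$, multiplying the reverse inequalities gives
$$N(\theta_r-s)>B\,N(M-s)\ge(m+1)B.$$
On the other hand, separating the coordinates above $1$ from the others gives
$$N(\theta_r-s)\le m+e^c+Ke^{1+m-\theta_r}.$$
As $M>D-b'$ and $D\ge a+(r+1)b'+m+1$, the last term is at most $B$. Thus $(m+1)B<m+2B$, which is false for $m,B\ge2$. This proves the claim.

Take $i$ satisfying (3) and let $\theta=\theta_i-s$. Then $Q_i(\theta)\le2N(\theta)$. Also $N(\theta)\ge m+1$, because $\theta\le M$. Since $s\le m\le W$, equation (2) gives
$$\frac{\sum_kf_{i,k}(\theta)}{Q_i(\theta)}\ge\frac{N(\theta)-m}{2N(\theta)}\ge\frac1{4m}.$$
The kernel $e^{-|\theta-\theta_i|/m}$ is at least $1/e$ here. Integrating over $s\in[0,m]$ gives $Z\ge1/(4e)>1/11$. ∎

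**Lemma 2.** *The ladder operator is $((D+W)/\epsilon',p)$-accurate.*

*Proof.* Call $k$ *bad* if $u_k<M-D-W$. For such a class, $(u_k-\theta_i+W)/2\le-t_i$. Therefore, for every $\theta$,
$$\sum_{k\text{ bad}}f_{i,k}(\theta)\le\sum_k\min\{e^{-t_i},e^{u_k-\theta}\}\le e^{-t_i}N(\theta-t_i)\le q\,Q_i(\theta).$$
Each kernel has integral $2m$. If a bad class exists, then $M>D+W$, so $v\le e^{-(D-H)}=q$. The bad classes thus have total weight at most $(2mr+1)q$. By Lemma 1, their probability is at most $33mrq=p$. ∎

**Lemma 3.** *The ladder operator is $\epsilon$-private.*

*Proof.* Join two adjacent inputs by the segment $u+s(e_j-e_{j'})$, $0\le s\le\epsilon'$, where $e_j$ is the $j$-th unit vector. A dot denotes the derivative in $s$ at fixed $\theta$. The integrands of (1) are Lipschitz in $s$, with constants integrable in $\theta$. We may therefore differentiate under the integral for almost every $s$.

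We have $|\dot u_k|\le1$ and $|\dot M|\le1$. Also $|\dot N|\le1$, since one term of $N$ increases and one decreases, each at rate at most $1$. Recall that $N\ge m$. The logarithmic derivatives are then bounded in absolute value as follows:

- by $1/m$ for each kernel and each $Q_i$;
- by $1$ for $v$ and each $f_{i,k}$.

Hence $|\dot w_k|/w_k\le1+2/m$.

We now bound $\dot Z$. The kernels and denominators contribute at most $2Z/m$. For the numerators, fix $i$ and split the integral at $\theta_i-W$.

For $\theta>\theta_i-W$, equation (2) shows that only the classes $j$ and $j'$ contribute. Since $Q_i\ge m$ and $\int\psi'=1$, their contribution is at most $2/m$.

For $\theta<\theta_i-W$, we have $\sum_k|\dot f_{i,k}|\le\sum_kf_{i,k}\le Q_i$. The contribution is at most the integral of the kernel over this region, which is $me^{-W/m}=1/m$.

Finally, $|\dot v|\le1/m$. Indeed, $|\dot v|\le v/m$ when $M\le H+W$, and $|\dot v|\le v\le m^{-2}$ otherwise.

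Together with Lemma 1, these bounds give
$$\frac{|\dot Z|}Z\le\frac2m+\frac{11(3r+1)}m.$$
So $\log(w_k/Z)$ changes at rate at most $1+48r/m$. Over the segment, it changes by at most $\epsilon$. ∎

**Choice of $r$.** Let $r^*$ attain $\Psi$, and take $r=\min\{r^*,\lceil\log_2L\rceil\}$. At this $r$, the maximum in the definition of $\Psi$ is at most $\Psi/(1-1/L)=\Psi+O(1)$. Since $b'=b+O(\log L)$, we obtain $D+W\le\Psi+O(\sqrt L\log L)$. Moreover, $\epsilon/\epsilon'=1+O(\log L/\sqrt L)$ and $\Psi\le2L$. Lemmas 2 and 3 now give the upper bound. ∎

## Appendix B. Lower bound in Theorem 1

Let $\mathcal A$ be $\epsilon$-private and $(\Delta,p)$-accurate, symmetrised as in Section 3. In this appendix, $T=\Delta+5$ and $D=\epsilon T$.

**Lemma 4.** *Let $r\ge1$, and let $0=d_0\le\dots\le d_r\le T$ be integers with $2d_{i+1}-d_i\ge T$ for all $i<r$. Let $S_0,\dots,S_r$ be disjoint nonempty sets of classes with $|S_0|=2$. Suppose that, for some $h\ge0$, a histogram $x$ equals $h+d_r-d_i$ on each $S_i$ and is at most $h+4$ elsewhere. Then*
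$$1\le p\sum_{i<r}\frac{|S_i|}{|S_{i+1}|}\,e^{\epsilon(d_{i+1}-d_i)}+p\,e^{\epsilon(T-d_r)}.\tag{4}$$

*Proof.* Let $i<r$ and $j\in S_i$. Move $d_{i+1}-d_i$ votes from $j$ to a class of $S_0\setminus\{j\}$. Now $j$ is tied with all of $S_{i+1}$, and these classes trail the recipient by $2d_{i+1}-d_i>\Delta$. By accuracy and symmetry, $j$ is output with probability at most $p/|S_{i+1}|$. By group privacy, $\mathbb P[\mathcal A(x)\in S_i]$ is at most the $i$-th term of (4).

Next, starting again from $x$, move $T-d_r$ votes from one class of $S_0$ to the other. This is possible because $d_r\ge T/2$. The recipient has $h+T$ votes, so every class outside $S_0\cup\dots\cup S_{r-1}$ trails it by more than $\Delta$. On $x$, these classes therefore have total probability at most $pe^{\epsilon(T-d_r)}$. ∎

We now prove the lower bound. Put
$$R=\lceil\log_2L\rceil+1,\qquad b_0=b-\log(40R),\qquad E=C\log^2L.$$
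The absolute constant $C$ is chosen so that
$$(R+1)\log(40R)\le E/4,\qquad 3Re^{-E/4}\le\frac1{16L}.$$
We may assume $D\le2L$, since $\Psi\le2L$. In particular, $T\le n$.

If $b_0<1$, taking $r=R$ shows that $\Psi\le a+O(\log^2L)$, and Proposition 1 suffices. So let $b_0\ge1$, and suppose for a contradiction that $D<\Psi-E$.

**The number of rungs.** Let $r\ge1$ be the least integer such that
$$D\le a+(r+1)b_0\qquad\text{or}\qquad2^{-r}D\le b_0.\tag{5}$$
Then $r\le R$. Put $\delta_i=(1-2^{-i})D$ and $g_i=\delta_i-ib_0$. Since $g_i-g_{i-1}=2^{-i}D-b_0$, minimality of $r$ gives $0=g_0\le\dots\le g_{r-1}$.

For $1\le i<r$, minimality also gives $a+(i+1)b<D+E<\Psi$. The definition of $\Psi$ then forces $\Psi\le(c+ib)/(1-2^{-i})$. Hence $\delta_i\le c+ib-E/2$, and
$$g_i\le c-E/4\qquad(1\le i<r).\tag{6}$$

**The depths.** Set
$$d_i=T-\lfloor2^{-i}T\rfloor\quad(i<r),\qquad d_r=T-\big\lfloor\min\{2^{-r}T,\ b_0/\epsilon\}\big\rfloor.$$
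These integers satisfy the conditions of Lemma 4. We have $\delta_i\le\epsilon d_i\le\delta_i+1$ for $i<r$, and $\epsilon(T-d_r)\le b_0$. We claim that
$$\epsilon d_r-rb_0\le a+1.\tag{7}$$
If $2^{-r}D\le b_0$, the left side is at most $g_r+1\le g_{r-1}+1\le a+1$. Otherwise it is at most $D-(r+1)b_0+1$, and the first alternative of (5) applies.

**The histogram.** Take $|S_i|=\lceil2e^{g_i}\rceil$ for $i<r$, and $|S_r|=\lceil K/4\rceil$. Then $|S_0|=2$, and $|S_i|\le3e^{g_i}$ for $i<r$. By (6),
$$\sum_{i<r}|S_i|\le2+\frac{e^c}{16L}\le\frac{3K}8.$$
Also $|S_r|\le3K/8$, so at least $K/4$ classes lie outside all the sets. The number of votes needed above the base level is
$$n_0=\sum_{i<r}|S_i|(d_r-d_i)\le\frac{2L}\epsilon\Big(2+\frac{\epsilon n}{16L}\Big)\le n.$$
Give every class a base of $h=\lfloor(n-n_0)/K\rfloor$ votes. Fewer than $K$ votes remain, and we give at most four of them to each outside class. Lemma 4 applies to this histogram.

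**The contradiction.** In (4), each term with $i<r-1$ is at most
$$\tfrac32\,p\,e^{g_i-g_{i+1}+\delta_{i+1}-\delta_i+1}=\tfrac{3e}2\,pe^{b_0}.$$
By (7), the term with $i=r-1$ is at most
$$12\,p\,e^{\epsilon d_r-(r-1)b_0-a}\le12e\,pe^{b_0}.$$
The last term is at most $pe^{b_0}$. Thus $1\le34R\,pe^{b_0}=34/40$, which is false.

We conclude that $\epsilon\Delta\ge D-5\ge\Psi-E-5$. ∎

## Appendix C. Proof of Theorem 2

**Privacy.** In each coordinate, the secret variables $G$ sum to a Gamma variable of shape at least $1$, and so do the secret variables $G'$. The noise therefore has an independent summand $E/\beta-E'/\alpha$, where $E$ and $E'$ are standard exponentials. Condition on all the remaining noise.

The density $\varphi$ of this summand is proportional to $e^{-\beta y}$ for $y\ge0$ and to $e^{\alpha y}$ for $y<0$. For all $y$,
$$\varphi(y-1)\le e^\beta\varphi(y),\qquad\varphi(y+1)\le e^\alpha\varphi(y).$$
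Moving a vote raises one coordinate and lowers another. It thus multiplies the density of the noisy histogram by at most $e^{\alpha+\beta}$ at every point.

**Accuracy.** Let $k^*$ be a true winner. Let $\Gamma_k$ and $\Gamma'_k$ be the sums over all $n$ teachers of the variables $G$ and $G'$ in coordinate $k$. They are independent Gamma variables of shape $1/\tau$. Put $X=\max_k\Gamma_k$. Even if some shares are omitted, an error larger than $\Delta$ implies
$$X/\beta+\Gamma'_{k^*}/\alpha>\Delta.$$

Let $\lambda=1-1/L$, so that $\mathbb Ee^{\lambda\Gamma_k}=e^\xi$. Since $\alpha\le\beta$, Jensen's inequality gives
$$\mathbb Ee^{\lambda\alpha X/\beta}\le\big(\mathbb Ee^{\lambda X}\big)^{\alpha/\beta}\le e^{(a+\xi)\alpha/\beta}.$$
By Markov's inequality, the failure probability is at most
$$\exp\big(-\lambda\alpha\Delta+(a+\xi)\alpha/\beta+\xi\big)=p.$$

If $b\le a$, choose $\alpha/\beta=\sqrt{(b+\xi)/(a+\xi)}$ and $\alpha+\beta=\epsilon$. Then $\lambda\epsilon\Delta=(\sqrt{a+\xi}+\sqrt{b+\xi})^2$, which gives the last claim. ∎

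## Appendix D. Proof of Theorem 3

We may assume that $a$ is large. In this appendix,
$$D=\lceil\epsilon(\Delta+4)\rceil,\qquad s=\lceil\sqrt{a\log a}\rceil.$$
We prove the bound with remainder $O(\sqrt{as})$, which is $O(a^{4/5})$. Since $b\le a$, we may assume $D\le4a$. If $b<3s$, Proposition 1 already gives the bound, so assume $b\ge3s$.

Multiply the counts and the noise by $\epsilon$. Subtract a constant from the noise $Y$ so that $0$ is a median. Define the nondecreasing functions
$$U(z)=-\log\mathbb P[Y\ge z],\qquad V(y)=-\log\mathbb P[Y\le-y],$$
with values in $[0,\infty]$. We have $U(0),V(0)\le\log2$.

### D.1 What accuracy requires

Consider the histogram $x^{(1)}$ of Proposition 1, and let $z+y\ge D$. The mechanism fails if $Y_1\le-y$ and $Y_k\ge z$ for some $k\ne1$. The latter event has probability at least $\frac14\min\{1,e^{a-U(z)}\}$. By independence,
$$V(y)+(U(z)-a)_+\ge b-2\qquad\text{whenever }z+y\ge D.\tag{8}$$
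In particular, $U(D)\ge a+2$ and $V(D)\ge b-2$.

### D.2 What privacy requires

**Lemma 5.** *Let $z,y\in[0,4a]$ be integers with $U(z)+V(y)\le20a$. There is an integer $\ell\in[0,y+s]$ such that*
$$U(z+s+\ell)+V(y+s-\ell)\le U(z)+V(y)+s+O(\log a).$$

*Proof.* Put $w=20\log a$. Let $\zeta$ be the least nonnegative multiple of $w$ with $U(\zeta+w)\ge U(\zeta)+2\log a$. It exists and is at most $D$, since otherwise $U(D)\le1+2(D/w+1)\log a<a$. By minimality, $U(\zeta)\le1+0.4a$.

Let $F$ be a set of $\lceil100a\,e^{U(\zeta)}\rceil\le K/2-2$ classes, not containing $1$ or $2$. Then
$$\mathbb P\big[\max_{k\in F}Y_k<\zeta\big]\le e^{-100a},\qquad\mathbb P\big[\max_{k\in F}Y_k\ge\zeta+w\big]\le\tfrac12.$$

We build a histogram with the following scaled counts, measured from a common base level:

- the classes of $F$ share a value $u_F\in[20a,20a+1]$, and we put $\Theta=u_F+\zeta$;
- class $1$ has a value in $[\Theta-z+w,\ \Theta-z+w+1]$;
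- class $2$ has a value in $[\Theta+y-1,\ \Theta+y]$;
- the other classes, at least $K/2$ of them, have values in $[0,2]$.

Each interval contains a multiple of $\epsilon$, and all values lie in $[0,30a]$. The first three items therefore use at most $n$ votes. Divide the remaining votes by $K$ to get the base level. Spread the remainder over the other classes, at most two votes each.

By $U(D)\ge a+2$, with probability at least $1/4$ all noises in $F$ are below $\zeta+w$ and all noises of the other classes are below $D$. If in addition $Y_1\ge z$ and $Y_2\le-y$, class $1$ wins strictly. So class $1$ is output with probability at least $\frac14e^{-U(z)-V(y)}$.

Now move $\lceil(s+w+1)/\epsilon\rceil$ votes from class $1$ to class $2$. The value of class $1$ becomes at most $\Theta-z-s$, and stays nonnegative. The value of class $2$ becomes at least $\Theta+y+s+1$.

Suppose that class $1$ is output on the new histogram. Outside an event of probability $e^{-100a}$, its noisy value is at least $\Theta$. If that value lies in $[\Theta+\ell,\Theta+\ell+1)$ for an integer $0\le\ell<y+s$, then
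$$Y_1\ge z+s+\ell\qquad\text{and}\qquad Y_2\le-(y+s-\ell).$$
Otherwise $Y_1\ge z+s+\ell$ holds with $\ell=y+s$. Since $e^{-V(0)}\ge1/2$, group privacy gives
$$\tfrac14e^{-U(z)-V(y)-s-w-2}\le e^{-100a}+2\sum_{\ell=0}^{y+s}e^{-U(z+s+\ell)-V(y+s-\ell)}.$$
The left side is at least $2e^{-100a}$, and the sum has $O(a)$ terms. Its largest term gives the lemma. ∎

### D.3 Sharing the budget between the tails

**The lower tail.** Let $y^*$ be the least nonnegative integer with $V(y^*)\ge b-2$. Then $1\le y^*\le D$. Define, with $y$ ranging over integers,
$$\alpha_0=\max_{1\le y\le y^*}\frac{V(y)-2s}y>0,\qquad\alpha=\min\{\alpha_0,\tfrac12\},\qquad\beta=1-\alpha.$$
Choose integers $y_1$ and $\bar y$ as follows.

- If $\alpha_0\le1/2$, let $y_1$ attain the maximum, and put $\bar y=y^*-1$.
- If $\alpha_0>1/2$, let $y_1$ be the least positive integer with $V(y_1)>y_1/2+2s$, and put $\bar y=y_1-1$.

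In both cases $y_1-1\le\bar y<y^*$, and
$$V(y_1)\ge\alpha y_1+2s,\qquad V(y)\le\alpha y+2s\quad\text{for all integers }0\le y\le\bar y.\tag{9}$$

Let $y_0$ minimise $V(y)-\alpha y$ over the integers of $[0,y_1]$. The minimum is at most $\log2$, so $y_0<y_1$ and hence $y_0\le\bar y$. On $[y_1,y_1+s]$, monotonicity gives $V(y)-\alpha y\ge3s/2$. Consequently,
$$V(y)-\alpha y\ge V(y_0)-\alpha y_0\qquad\text{for all integers }0\le y\le y_0+s.\tag{10}$$

**The upper tail.** Put $z^*=D-\bar y$ and $z_0=0$. As long as $z_i\le z^*$, apply Lemma 5 at $(z_i,y_0)$, call the resulting integer $\ell_i$, and set $z_{i+1}=z_i+s+\ell_i$. By (10),
$$U(z_{i+1})\le U(z_i)+\beta s+\alpha\ell_i+O(\log a).\tag{11}$$
There are $O(a/s)$ steps, and $\alpha\le\beta$. By induction, $U(z_i)\le\beta z_i+O(s)$. Together with $V(y_0)\le2a+1$, this also verifies the hypothesis of Lemma 5 at each step.

At the last step, $z_i\le z^*<z_{i+1}$. Write $z_{i+1}=z^*+t$, so that $0<t\le y_0+2s\le\bar y+2s$. By (11),
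$$U(z^*+t)\le\beta z_i+\alpha(z_{i+1}-z_i)+O(s)\le\beta z^*+\alpha t+O(s).$$

**Conclusion.** Take $y=(\bar y-t)_+$. By (9) and $t\le\bar y+2s$, we have $V(y)\le\alpha(\bar y-t)+3s$. Also $z^*+t+y\ge D$, and $V(y)<b-2$ because $y<y^*$. So (8) forces $U(z^*+t)+V(y)\ge a+b-2$. Hence
$$\beta(D-\bar y)+\alpha\bar y\ge a+b-O(s).\tag{12}$$

If $\alpha_0>1/2$, then $\alpha=\beta=1/2$. In this case (12) gives $D\ge2(a+b)-O(s)\ge(\sqrt a+\sqrt b)^2-O(s)$.

If $\alpha_0\le1/2$, then $\alpha y^*\ge V(y^*)-2s$, so $\alpha\bar y\ge b_1:=b-2s-3>0$. Since $\beta\ge\alpha$, inequality (12) gives
$$\beta D\ge a+b-O(s)+(\beta-\alpha)\frac{b_1}\alpha.$$
Using $b\ge b_1$, $\alpha+\beta=1$ and the Cauchy–Schwarz inequality,
$$D\ge\frac{a-O(s)}\beta+\frac{b_1}\alpha\ge\Big(\sqrt{a-O(s)}+\sqrt{b_1}\Big)^2\ge(\sqrt a+\sqrt b)^2-O(\sqrt{as}).$$

In both cases the theorem follows from $\epsilon\Delta\ge D-5$. ∎
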